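\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Multiple Server SRPT with Speed Scaling is\\ 2-Competitive for Power $s^\alpha$, $1<\alpha\le 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does the shortest remaining processing time (SRPT) algorithm with speed scaling lose when one server is replaced by many? With its total power set equal to the number of unfinished jobs, SRPT has competitive ratio $2$ for flow time plus energy on a single server. On $m$ identical servers with migration, Vaze and Nair bounded its ratio by $4(2-1/m)^\alpha$ for the power function $P(s)=s^\alpha$. Our main result is that nothing is lost in the range of practical interest: for $1<\alpha\le3$ and every $m$, the ratio is exactly $2$. In contrast to the single server case, a restriction on the power function is necessary, since the ratio exceeds $2$ when $\alpha>11$ and $m$ is even. We also determine the ratio of this algorithm, up to absolute constants, for every $m\ge2$ and every differentiable, strictly convex, superlinear power function with $P(0)=0$. It is finite if and only if $sP'(s)=O(P(s)^2)$ as $s\to\infty$. The upper bounds come from a potential function that needs no assumption on the order in which the offline optimum serves its jobs.
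\end{abstract}

\section{Introduction}

A server with adjustable speed consumes power $P(s)$ when it runs at speed $s$. The usual model for a processor is $P(s)=s^\alpha$, with $\alpha$ between $2$ and $3$. Running faster shortens the time that jobs spend in the system but uses more energy, and the standard way to balance the two is to minimize total flow time plus energy \cite{AF}. When jobs arrive online, an algorithm is judged by its competitive ratio, the largest factor by which its cost can exceed that of the offline optimum.

A particularly simple algorithm for $m$ identical servers was proposed by Vaze and Nair \cite{VN}. It serves the $m$ jobs of shortest remaining size at a common speed, chosen so that the total power equals the number of unfinished jobs. For $m=1$, the competitive ratio of this rule is $2$, regardless of how steep the power function is. For $m\ge2$, the known guarantee is much larger, and it needs a growth condition on $P$.

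In this paper, we ask how much of this difference is real. Are there power functions for which SRPT is exactly as competitive on many servers as on one? And for which power functions is it competitive at all?

\subsection{Prior Work}

\subsubsection{Single Server}
Lam et al.\ \cite{LLTW} combined SRPT with a speed determined by the number of unfinished jobs. Bansal, Chan and Pruhs \cite{BCP} showed that a rule of this type is $(3+\epsilon)$-competitive for arbitrary power functions. Andrew, Lin and Wierman \cite{ALW} refined their potential function argument and showed that, for regular convex power functions, matching power to the number of jobs gives ratio exactly $2$.

\subsubsection{Multiple Servers}
With fixed speeds, SRPT is no longer optimal for flow time once $m\ge2$. Leonardi and Raz \cite{LR} showed that its competitive ratio, like that of every online algorithm, is unbounded. SRPT becomes $1$-competitive if its servers are faster by a factor $2-1/m$ \cite{PSTW}, and $4/\epsilon$-competitive if they are faster by a factor $1+\epsilon$ \cite{FM}.

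With speed scaling and $P(s)=s^\alpha$, random dispatch turns a single server algorithm into a multi-server one at the cost of a Bell number, which is $2$ for $\alpha=2$ and $5$ for $\alpha=3$ \cite{GNS}. Greedy dispatch based on projected future cost is $O(\alpha)$-competitive \cite{GKP}. Devanur and Huang \cite{DH} obtained the ratio $O(\alpha/\log\alpha)$ by a primal-dual algorithm. Their work covers weighted jobs on unrelated machines, where this order is optimal, as well as general power functions.

The closest work to ours is \cite{VN}, which shows that multi-server SRPT is constant competitive when $P$ is submultiplicative up to a constant. For $P(s)=s^\alpha$ the bound is $4(2-1/m)^\alpha$, which approaches $16$ for $\alpha=2$ and $32$ for $\alpha=3$. The factor $(2-1/m)^\alpha$ is paid for replacing the optimum by a schedule that follows SRPT. A direct comparison, also in \cite{VN}, gives $3+2/(2-\alpha)$ for $\alpha<2$. We know of no multi-server algorithm that was previously shown to be $2$-competitive for any $\alpha\in[2,3]$ with arbitrary job sizes. The ratio $2$ is obtained in \cite{VN} for equal job sizes, and for Poisson arrivals with $\alpha=2$; see \cite{Khanna} for recent progress in the stochastic setting.

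\subsection{Our Contributions}

Let $\sfc_m(P)$ be the competitive ratio of the algorithm of \cite{VN} on $m$ identical servers. Jobs are unweighted, preemption and migration are allowed, and $P$ satisfies Assumption~\ref{ass:P} below.

\begin{itemize}
\item For $P(s)=s^\alpha$ and every $m$, we show that $2\le\sfc_m(P)\le\max\{2,\alpha-1\}$. Thus the ratio is \emph{exactly $2$ for $1<\alpha\le3$}. The same holds for every smooth $P$ with $sP''(s)\le2P'(s)$, such as a cubic polynomial with nonnegative coefficients.

\item The equality with the single server ratio does not extend to all exponents. For $P(s)=s^\alpha$ with $\alpha>11$ and even $m$, we show that $\sfc_m(P)>2$.

\item For every $m\ge2$ and every $P$, the ratio $\sfc_m(P)$ is within absolute constant factors of
\begin{equation}\label{eq:kappa}
\kappa(P)=\sup_{y\ge1}\ \frac{y}{1+P\bigl((1-1/y)P^{-1}(y)\bigr)} .
\end{equation}
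It follows that the algorithm is constant competitive if and only if $sP'(s)=O(P(s)^2)$. This condition admits $P(s)=e^s-1$, which \cite{VN} does not cover, but it fails for some $P$. For $P(s)=s^\alpha$ and large $\alpha$, the ratio is $\Theta(\alpha/\log\alpha)$, so SRPT attains the order of \cite{DH} on identical servers.
\end{itemize}

All our lower bounds concern this particular algorithm, and not arbitrary online algorithms.

\section{System Model}

An input consists of $J$ jobs, each with an arrival time and a positive size that is revealed on arrival. There are $m$ identical servers. At any time, a server processes at most one job and a job occupies at most one server. Preemption and migration are free. A server running at speed $s\ge0$ performs work at rate $s$ and consumes power $P(s)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:P}
$P:[0,\infty)\to[0,\infty)$ is differentiable, strictly increasing and strictly convex, with $P(0)=0$ and $P(s)/s\to\infty$ as $s\to\infty$.
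\end{assumption}

The flow time of a schedule is the integral over time of its number of unfinished jobs. Its energy is the integral of its total power, and its cost is the sum of the two. We write $C_\opt$ for the infimum of the cost over all offline schedules.

Let $n=n(t)$ be the number of unfinished jobs under the algorithm, and let $\mu=\min\{n,m\}$. The algorithm serves the $\mu$ jobs of shortest remaining size, with ties broken by a fixed order, each at speed
\begin{equation}\label{eq:speed}
s=P^{-1}\bigl(\max\{1,n/m\}\bigr).
\end{equation}
The other servers are idle. Since $\mu P(s)=n$, the energy of the algorithm equals its flow time $F$, and its cost is $2F$. Hence $\sfc_m(P)$ is the supremum of $2F/C_\opt$ over all inputs.

We will often use the function
\[
R(v)=vP'(v)-P(v).
\]
By convexity,
\begin{equation}\label{eq:young}
uP'(v)\le P(u)+R(v)\qquad\text{for all }u,v\ge0 .
\end{equation}
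The function $R$ is continuous and strictly increasing, with $R(0)=0$. Taking $u=1$ in \eqref{eq:young} shows that it is unbounded. We write $x^+=\max\{x,0\}$.

\section{Worst Case Competitive Ratio: Upper Bounds}\label{sec:upper}

In this section, we compare the algorithm with an arbitrary schedule $O$ of finite cost, whose flow time and energy are $F_o$ and $E_o$. At time $t$, the schedule $O$ has $n_o$ unfinished jobs and serves $r\le\min\{n_o,m\}$ of them, at speeds $\tilde s_1,\dots,\tilde s_r$.

\subsection{Power Functions of Bounded Degree}

Our main result is the following. Its hypothesis holds with equality for $P(s)=s^\alpha$.

\begin{theorem}\label{thm:main}
Suppose that $P$ is twice continuously differentiable on $(0,\infty)$, and that $sP''(s)\le(\alpha-1)P'(s)$ for all $s>0$. Then, for every $m\ge1$, every input and every schedule $O$,
\[
2F\le\max\{2,\alpha-1\}\,F_o+2E_o .
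\]
In particular, $\sfc_m(P)\le\max\{2,\alpha-1\}$.
\end{theorem}

The proof uses a potential function with two parameters. The first is a nondecreasing sequence of nonnegative \emph{prices} $(\delta_k)_{k\in\Z}$, with $\delta_k=\delta_0$ for $k\le0$. The second is an integer \emph{window} $\ell\ge0$. Define $f:\Z\to\mathbb R$ by $f(0)=0$ and $f(k)-f(k-1)=\delta_k$. For an integer $h\ge0$, let
\[
\langle k\rangle_h=\min\{h,\max\{k,h-\ell\}\}
\]
be the point of $[h-\ell,h]$ nearest to $k$, and define $f_h:\Z\to\mathbb R$ by
\[
f_h(h)=f(h),\qquad f_h(k)-f_h(k-1)=\delta_{\langle k\rangle_h}.
\]
Thus $f_h$ agrees with the convex function $f$ on a window ending at $h$, and is linear on either side of it.

For $q>0$, let $n(t,q)$ and $n_o(t,q)$ count the jobs of remaining size at least $q$ under the algorithm and under $O$. Put $g(t,q)=n(t,q)-n_o(t,q)$. The potential function is
\begin{equation}\label{eq:phi}
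\Phi(t)=\max_H\int_0^\infty f_{H(q)}\bigl(g(t,q)\bigr)\,dq ,
\end{equation}
where $H$ ranges over the nonincreasing, left-continuous functions from $(0,\infty)$ to $\{0,\dots,J\}$ that vanish for large $q$. Its drift is described by the next lemma, which is proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
The function $\Phi$ is absolutely continuous, and it is zero when both systems are empty. For almost every $t$, there are an integer $h$ with $(n-n_o)^+\le h\le n$, and integer labels $a_1,\dots,a_\mu,\tilde a_1,\dots,\tilde a_r\le h$, with the following properties.
\begin{enumerate}
\item $\displaystyle\frac{d\Phi}{dt}=\sum_{j=1}^r\delta_{\tilde a_j}\tilde s_j-s\sum_{i=1}^\mu\delta_{a_i}$.
\item $a_i\ge\max\{n-n_o,\,h-\ell\}-i+1$ for $1\le i\le\mu$.
\item The excess
\[
X=\sum_{\tau=0}^\infty\Bigl(\#\{j:\tilde a_j>\tau\}-\#\{i:a_i>\tau\}\Bigr)^+
\]
satisfies $X\le\max\bigl\{\ell m,\sum_{j=\ell+1}^m(m-j)\bigr\}$ if $n\ge m$, and $X\le\sum_{j=\ell+1}^n(m-j)$ if $n<m$.
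\end{enumerate}
\end{lemma}

\begin{rem}
For $\ell\ge J$ we have $\Phi=\int f(g)\,dq$, which is the form of the potential functions in \cite{BCP,ALW,VN}. With that form, $O$ can earn high prices by serving jobs out of SRPT order. For $\ell=0$, the price of a job is nonincreasing in its remaining size, so $O$ gains nothing from such an order. However, all $m$ servers of $O$ may then earn the top price, and the bound on $X$ is about $m^2/2$. A window of about $m/4$ lowers this to about $9m^2/32$, which is what allows us to reach $\alpha=3$.
\end{rem}

We also need to bound the loss incurred when a price $P'(v)$ differs from the marginal power $P'(s)$ of the algorithm. This loss is
\[
B(s,v)=P(s)+R(v)-sP'(v).
\]
The following lemma is proved in Appendix~\ref{app:prices}.

\begin{lemma}\label{lem:B}
Let $K\ge1$, and let $P$ be twice continuously differentiable on $(0,\infty)$ with $uP''(u)\le2KP'(u)$ for all $u>0$. Suppose that $P(s)\ge1$, $R(v)\ge K$, and
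\[
-\tfrac12\le P(s)-P(v)\le\tfrac12+x+z
\]
for some $x\in[0,1]$ and $z\ge0$. Then $B(s,v)\le K(0.19+0.43x+z)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\max\{1,(\alpha-1)/2\}$. We show that, for almost every $t$,
\begin{equation}\label{eq:running}
n+\frac{d\Phi}{dt}\le Kn_o+\sum_{j=1}^rP(\tilde s_j).
\end{equation}
Integrating \eqref{eq:running} gives $F\le KF_o+E_o$, which is the claim.

Define $v_*$ by $R(v_*)=K$. Since $R'(v)=vP''(v)\le2KP'(v)$, we have $P(v_*)\ge1/2$. For $k\in\Z$, define $v_k$, $\delta_k$ and $\phi_k$ by
\[
P(v_k)=\max\Bigl\{P(v_*),\ \frac12+\frac km\Bigr\},\qquad
\delta_k=P'(v_k),\qquad \phi_k=R(v_k)-K .
\]
Then $v_k=v_*$ and $\phi_k=0$ for $k\le0$. The bound $R'\le2KP'$ also gives $0\le\phi_{k+1}-\phi_k\le2K/m$. We use these prices with the window
\[
\ell=\lfloor(m+1)/4\rfloor\ \ge\ (m-2)/4 .
\]

Fix a time at which Lemma~\ref{lem:drift} applies, and put $w=(n_o-m)^+$, so that $r+w\le n_o$. By \eqref{eq:young},
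\[
\delta_{\tilde a_j}\tilde s_j\le P(\tilde s_j)+K+\phi_{\tilde a_j}.
\]
As $n=\mu P(s)$, inequality \eqref{eq:running} follows once we prove that
\begin{equation}\label{eq:Y}
Y:=\sum_{j=1}^r\phi_{\tilde a_j}+\sum_{i=1}^\mu\bigl(P(s)-s\delta_{a_i}\bigr)\le Kw .
\end{equation}

Suppose first that $v_n=v_*$. All labels are at most $n$, so $Y=\mu\,(P(s)-sP'(v_*))$. If $s\le v_*$, then $P(s)\le sP'(s)\le sP'(v_*)$. If $s>v_*$, then $P(s)>P(v_n)>n/m$, and so $P(s)=1\le R(v_*)\le sP'(v_*)$. Either way $Y\le0$.

From now on let $v_n>v_*$. Then $n\ge1$ and
\begin{equation}\label{eq:range}
\tfrac12\le P(v_{a_i})\le P(v_n)=\tfrac12+\tfrac nm\le P(s)+\tfrac12 .
\end{equation}
Writing $\phi_a=\sum_{0\le\tau<a}(\phi_{\tau+1}-\phi_\tau)$, we get $\sum_j\phi_{\tilde a_j}\le\sum_i\phi_{a_i}+2KX/m$. Therefore
\begin{equation}\label{eq:YB}
Y\le\sum_{i=1}^\mu B(s,v_{a_i})-K\mu+\frac{2KX}{m}.
\end{equation}

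\noindent{\bf Case 1: $n\ge m$.}
Here $P(s)=n/m$ and $a_i\ge n-m-w-i+1$, so
\[
P(s)-P(v_{a_i})\le\frac12+\frac{i-1}{m}+\frac wm .
\]
By \eqref{eq:range} and Lemma~\ref{lem:B},
\[
\sum_{i=1}^mB(s,v_{a_i})\le K\bigl(0.19m+0.215(m-1)+w\bigr).
\]
In view of \eqref{eq:YB}, it suffices to show that $2X/m\le0.595m+0.215$. Lemma~\ref{lem:drift} gives
\[
\frac{2X}{m}\le\max\Bigl\{2\ell,\ \frac{(m-\ell)(m-\ell-1)}{m}\Bigr\}.
\]
The first entry is zero for $m\le2$, and is at most $(m+1)/2\le0.595m+0.215$ for $m\ge3$. The second entry is at most $(3m+2)(3m-2)/(16m)<0.5625m$. This proves \eqref{eq:Y}.

\noindent{\bf Case 2: $1\le n<m$.}
Here $P(s)=1$. By \eqref{eq:range}, Lemma~\ref{lem:B} applies with $x=z=0$ and gives $B(s,v_{a_i})\le0.19K$. Thus \eqref{eq:YB} gives $Y\le0$ whenever $X\le0.4mn$.

Let $m\ge3$, in which case $\ell\ge m/6$. If $n\le\ell$, then $X=0$. Otherwise, since $\ell+1/2\ge m/4$,
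\begin{align*}
X-0.4mn&\le\sum_{j=\ell+1}^n(0.6m-j)-0.4m\ell
=\int_{\ell+1/2}^{n+1/2}(0.6m-u)\,du-0.4m\ell\\
&\le\frac{(0.35m)^2}{2}-\frac{m^2}{15}<0 .
\end{align*}

It remains to consider $m=2$ and $n=1$, where $\ell=0$, $h\le1$ and $X\le1$. If $h=0$, then $X=0$. If $h=1$, then $a_1=1$, and $P(v_1)=1$ by \eqref{eq:range}. Hence $v_{a_1}=s$ and $B(s,v_{a_1})=0$, so \eqref{eq:YB} gives $Y\le-K+K=0$.
\end{proof}

\subsection{General Power Functions}

The same potential function gives a bound that needs nothing beyond Assumption~\ref{ass:P}. Recall $\kappa(P)$ from \eqref{eq:kappa}. Taking $y=1$ there shows that $\kappa(P)\ge1$.

\begin{theorem}\label{thm:general}
For every $m\ge1$, we have $\sfc_m(P)\le194\,\kappa(P)$.
\end{theorem}

The derivative $P'$ may now rise abruptly, so we limit the growth of the prices explicitly. The next lemma, proved in Appendix~\ref{app:prices}, shows that they can still be made large enough.

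\begin{lemma}\label{lem:prices}
Suppose that $K=96\,\kappa(P)$ is finite. There is a nondecreasing sequence of speeds $(v_b)_{b\in\Z}$ such that $\phi_b=K(R(v_b)-1)$ is zero for $b\le1$, and, for all $b\ge1$,
\[
\phi_b\le\phi_{b-1}+b\qquad\text{and}\qquad KP^{-1}(b)P'(v_b)\ge\phi_b+4b .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\kappa(P)<\infty$. Apply Lemma~\ref{lem:drift} with $\ell=0$ and $\delta_k=KP'(v_{\lceil k/m\rceil})$, and put $b=\lceil h/m\rceil$. All labels are at most $h$, so \eqref{eq:young} gives
\[
\sum_j\delta_{\tilde a_j}\tilde s_j\le K\sum_j\bigl(1+P(\tilde s_j)\bigr)+m\phi_b .
\]
We claim that $s\sum_i\delta_{a_i}\ge h+m\phi_b$.

\noindent{\bf Case 1: $b\le1$.}
Then $h\le\mu$ and $\phi_b=0$, while $s\delta_{a_i}\ge KP^{-1}(1)P'(v_1)\ge4$ for every $i$.

\noindent{\bf Case 2: $b\ge2$.}
Then $n\ge h>(b-1)m$, so $\mu=m$ and $s\ge P^{-1}(b-1)$. Also $a_i\ge h-m+1>(b-2)m$. Lemma~\ref{lem:prices} gives
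\[
s\sum_i\delta_{a_i}\ge m\bigl(\phi_{b-1}+4(b-1)\bigr)\ge m(\phi_b+3b-4)\ge m(\phi_b+b)\ge m\phi_b+h .
\]

This proves the claim. Since $n\le n_o+h$, we obtain
\[
n+\frac{d\Phi}{dt}\le(K+1)n_o+K\sum_jP(\tilde s_j).
\]
Integrating, $\sfc_m(P)\le2(K+1)\le194\,\kappa(P)$.
\end{proof}

\section{Worst Case Competitive Ratio: Lower Bounds}\label{sec:lower}

We first record that the ratio is never below $2$. As in the single server case \cite{ALW}, periodic arrivals suffice.

\begin{proposition}\label{prop:two}
For every $m\ge1$, we have $\sfc_m(P)\ge2$.
\end{proposition}

\begin{proof}
Fix $u$ with $P(u)\ge1$, and release $m$ unit jobs at each of the times $0,1/u,\dots,(M-1)/u$. Serving them at speed $u$ shows that $C_\opt\le mM(1+P(u))/u$.

The remaining work of the algorithm is at most $n$. So while this work is at least $mP(u)$, all servers run at speed at least $u$. By induction, the work is at most $mP(u)$ just before each release and at time $M/u$. The algorithm therefore finishes by time $T=M/u+mP(u)/P^{-1}(1)$, and its energy is at least $mTP(M/T)$ by Jensen's inequality. Letting $M\to\infty$ gives $\sfc_m(P)\ge2P(u)/(1+P(u))$. Now let $u\to\infty$.
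\end{proof}

\begin{corollary}\label{cor:exact}
If $P$ is twice continuously differentiable on $(0,\infty)$ and $sP''(s)\le2P'(s)$ there, then $\sfc_m(P)=2$ for every $m$. This includes $P(s)=s^\alpha$ for $1<\alpha\le3$.
\end{corollary}

\subsection{Splitting Instances}

The remaining lower bounds use one family of inputs. Its basic step, as in \cite{LR}, releases about $m/2$ long jobs together with $m$ short ones. We repeat this step along a binary tree, so that the backlog of the algorithm is cut into more and more jobs while losing little of its volume. Since the algorithm is deterministic, we may describe the input by following its execution.

Fix $m\ge2$, $\eta\in(0,1/4]$ and an integer $D\ge1$. A \emph{group} is a set of $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ unfinished jobs of the algorithm that have a common remaining size $x$. Its \emph{volume} is $kx$. Note that $m/3\le k\le2m/3$. Each group has a depth in $\{0,\dots,D\}$.

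A \emph{round} on a group starts at a time when no unfinished job is shorter than $x$. Let $N$ be the number of unfinished jobs outside the group at that time. We release
\[
m-k\text{ long jobs of size }x\qquad\text{and}\qquad m\text{ short jobs of size }p=kx/m .
\]
The algorithm completes the short jobs and then serves $m$ jobs of size $x$. Renaming jobs of equal size if necessary, we take these to be the group and the long jobs. The other $N$ jobs receive no service.

If the group has depth $D$, the round ends when these $m$ jobs are complete. If it has depth $j<D$, the round ends when their remaining size is $(1-\eta)p$. They are then divided into two groups of depth $j+1$, with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ jobs. We immediately treat the first group recursively. Once all its descendants are complete, we treat the second.

The input starts with an \emph{opening round} in the empty system. This round makes the same releases with $k=\lfloor m/2\rfloor$ and $x=1$. It ends when the long jobs have remaining size $(1-\eta)p$, and they form the only group of depth $0$.

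\begin{lemma}\label{lem:split}
The input has the following properties.
\begin{enumerate}
\item The integral of the algorithm's speed over a round is $x+p$ at depth $D$, and is $x+\eta p$ otherwise. In every round after the opening one, $N+m\le n\le N+2m$.
\item For any $u>0$, the jobs released in a round can be completed in time $x/u$ by $m$ servers of speed $u$.
\item The groups of depth $j$ have total volume $(1-\eta)^jV$, where $V\ge m/6$ is the volume at depth $0$. They all have $N\le jm/2$, and the average of $N$ over them, weighted by volume, is at least $2jm/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1) is immediate from the description. For part 2), give each long job its own server. The short jobs have total size $kx$, and each has size at most $x$. They therefore fit on the other $k$ servers by the wrap-around rule \cite{McN}: lay them end to end and cut the result into $k$ pieces of length $x$.

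For part 3), note that $\lceil m/2\rceil\lfloor m/2\rfloor/m\ge2m/9$, which gives $V\ge(3/4)(2m/9)=m/6$. The two children of a group have total volume $m(1-\eta)p=(1-\eta)kx$. The first child carries a fraction $\lceil m/2\rceil/m$ of this volume, and its value of $N$ exceeds that of its parent by $\lfloor m/2\rfloor$. The second child has the same $N$ as its parent. The claims follow by induction on $j$.
\end{proof}

\subsection{Large Exponents}

\begin{theorem}\label{thm:eleven}
If $P(s)=s^\alpha$ with $\alpha>11$, and $m$ is even, then $\sfc_m(P)>2$.
\end{theorem}

\begin{proof}
We show that $F>C_\opt$ on a splitting instance with small $\eta$ and large $D$. Since $m$ is even, $k=m/2$ and $p=x/2$ in every round.

In a round of duration $T$, let the offline schedule serve the jobs of that round at speed $x/T$, as in Lemma~\ref{lem:split}. Half of the short jobs finish after time $T/2$, and all other jobs finish after time $T$. The flow time is therefore $5mT/4$, and the energy is $mT(x/T)^\alpha$. The opening round has $x=1$ and $1/2\le T\le2$, so it costs at most a constant $C_0$ that depends only on $m$ and $\alpha$.

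In any later round, every server of the algorithm performs work at least $(1+\eta/2)x$. By Jensen's inequality, the algorithm uses at least $(1+\eta/2)^\alpha$ times the offline energy in that round. Its total energy is $F$. Writing $T_{\rm tot}$ for the total duration of the later rounds, we get
\begin{equation}\label{eq:surplus}
F-C_\opt\ge\bigl(1-(1+\eta/2)^{-\alpha}\bigr)F-\tfrac54mT_{\rm tot}-C_0 .
\end{equation}

The $2^j$ groups of depth $j$ all have $x=2^{-j}(1-\eta)^jx_0$, where $x_0=(1-\eta)/2$. For a uniformly chosen one, $N=mZ_j/2$, where $Z_j$ is binomial with parameters $j$ and $1/2$. Put $\theta=1-1/\alpha$ and
\[
S_\gamma=\sum_{j\ge0}(1-\eta)^j\,\mathbb E\bigl[(1+Z_j/2)^\gamma\bigr].
\]
The speed during a round is at least $(1+N/m)^{1/\alpha}$. Hence the round contributes at least $mx(1+N/m)^\theta$ to $F$. At depths below $D$, its duration is at most $(1+\eta/2)x(1+N/m)^{\theta-1}$. The rounds of depth $D$ have total duration at most $\frac32x_0(1-\eta)^D$. By \eqref{eq:surplus},
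\begin{equation}\label{eq:liminf}
\liminf_{D\to\infty}\,(F-C_\opt)\ge
mx_0\Bigl[\bigl(1-(1+\eta/2)^{-\alpha}\bigr)S_\theta-\tfrac54(1+\eta/2)S_{\theta-1}\Bigr]-C_0 .
\end{equation}

For fixed $\gamma$, Hoeffding's inequality gives $\mathbb E[(1+Z_j/2)^\gamma]\sim(j/4)^\gamma$ as $j\to\infty$. For $\gamma>-1$, comparing the sum with an integral then gives
\[
S_\gamma\sim4^{-\gamma}\,\Gamma(1+\gamma)\,\eta^{-1-\gamma}\qquad(\eta\to0).
\]
Since $\Gamma(1+\theta)=\theta\,\Gamma(\theta)$ and $\alpha\theta=\alpha-1$, the bracket in \eqref{eq:liminf} equals
\[
4^{-\theta}\,\Gamma(\theta)\,\eta^{-\theta}\Bigl(\frac{\alpha-1}{2}-5+o(1)\Bigr).
\]
For $\alpha>11$, this tends to infinity as $\eta\to0$. So \eqref{eq:liminf} is positive for small $\eta$.
\end{proof}

\subsection{General Power Functions}

The same instances show that Theorem~\ref{thm:general} is tight, up to an absolute constant, for each power function.

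\begin{theorem}\label{thm:lower}
For every $m\ge2$, we have $\sfc_m(P)\ge\kappa(P)/1080$.
\end{theorem}

\begin{proof}
Fix $y\ge1$ and put $u=(1-1/y)P^{-1}(y)$. We must show that $\sfc_m(P)\ge y/(1080(1+P(u)))$. This is trivial for $y<16$. For $y\ge16$, take the splitting instance with $\eta=4/y$ and $D=\lfloor y/8\rfloor$. Then $D\ge2$, $D\ge y/12$ and $(1-\eta)^D\ge1/2$.

Throughout the input, $n/m\le D/2+2\le y$, so the speed of the algorithm is at most $P^{-1}(y)$. As $p\ge x/3$, every round lasts at least
\[
\frac{(1+\eta/3)x}{P^{-1}(y)}=\Bigl(1+\frac4{3y}\Bigr)\Bigl(1-\frac1y\Bigr)\frac xu\ge\frac xu .
\]
An offline schedule can thus complete the jobs of each round within that round at speed $u$, at a cost of at most $(2+P(u))mx/u$. The quantity $mx$ is at most $6V$ in the opening round. In any other round, it is at most three times the volume of the group. Its sum over all rounds is therefore at most $6V+3(D+1)V\le5(D+1)V$, and
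\[
C_\opt\le\frac{10(D+1)V(1+P(u))}{u}.
\]

On the other hand, a round on a group adds at least $Nx/u\ge N\cdot kx/(mu)$ to $F$. By Lemma~\ref{lem:split},
\[
2F\ge\frac{2}{mu}\sum_{j=0}^D\frac V2\cdot\frac{2jm}{9}=\frac{VD(D+1)}{9u}.
\]
Hence $2F/C_\opt\ge D/(90(1+P(u)))$, and $D\ge y/12$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:criterion}
Let $m\ge2$.
\begin{enumerate}
\item The ratio $\sfc_m(P)$ is finite if and only if $sP'(s)=O(P(s)^2)$ as $s\to\infty$.
\item For $P(s)=s^\alpha$, we have $\sfc_m(P)=\Theta(\alpha/\log\alpha)$ as $\alpha\to\infty$, uniformly in $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:general} and~\ref{thm:lower}, it suffices to prove both statements for $\kappa=\kappa(P)$.

The growth condition in 1) says that $\Lambda=\sup\{sP'(s)/P(s)^2:P(s)\ge1\}$ is finite. Suppose that it is. For $y\ge2$, put $s=P^{-1}(y)$, $u=(1-1/y)s$ and $u'=\max\{u,P^{-1}(1)\}$. Then
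\[
\frac1{P(u')}-\frac1y=\int_{u'}^s\frac{P'(v)}{P(v)^2}\,dv\le\Lambda\ln\frac su\le\frac{2\Lambda}{y}.
\]
Thus $y/(1+P(u))\le y/P(u')\le1+2\Lambda$. Values $y<2$ contribute at most $2$ to \eqref{eq:kappa}, so $\kappa$ is finite.

Conversely, suppose that $\kappa$ is finite. Given $s$ with $P(s)\ge1$, put $y=2\kappa P(s)$ and $u=(1-1/y)P^{-1}(y)$. By \eqref{eq:kappa}, $1+P(u)\ge2P(s)$, so $u\ge s$. Convexity gives
\[
y\ge y-P(u)\ge P'(u)P^{-1}(y)/y\ge sP'(s)/y .
\]
Hence $\Lambda\le4\kappa^2$.

For 2), substituting $t=1/y$ in \eqref{eq:kappa} gives
\[
\frac1\kappa=\min_{0<t\le1}\bigl(t+(1-t)^\alpha\bigr)=1-\Bigl(1-\frac1\alpha\Bigr)\alpha^{-1/(\alpha-1)}\sim\frac{\ln\alpha}{\alpha}.\qedhere
\]
\end{proof}

\begin{rem}
The condition in Corollary~\ref{cor:criterion} allows very fast growth, such as $P(s)=e^s-1$, but it does not follow from Assumption~\ref{ass:P}. To see this, build a continuous, strictly increasing $P'$ on successive unit intervals, starting from $P'(0)=0$. Given $P$ on $[0,j-1]$, put $M=P(j-1)+P'(j-1)+2$. Keep $P'$ below $P'(j-1)+1$ up to the point $j-M^{-2}$, and then let it rise to $P'(j)=M^2$. Then $P(j)\le M$, so $jP'(j)/P(j)^2\ge j$. For this $P$, the algorithm has an infinite competitive ratio for every $m\ge2$.
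\end{rem}

\section{Concluding Remarks}

We have shown that for $P(s)=s^\alpha$ with $1<\alpha\le3$, SRPT with power equal to the number of unfinished jobs has the same competitive ratio on any number of servers as on one. For steeper power functions, the two settings separate. The ratio on two or more servers is then given, up to absolute constants, by $\kappa(P)$. We have not tried to optimize those constants.

Our results do not locate the exponent at which the ratio first exceeds $2$. For even $m$, it lies between $3$ and $11$. Determining it, and deciding whether it depends on $m$, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

We drop the argument $t$ from $g$. Note that $g$ is left-continuous in $q$, with $g(0+)=n-n_o$.

\noindent{\bf Step 1: Continuity and boundary values.}
Put $\Delta_k=\delta_{k+1}-\delta_k\ge0$. For $\tau\ge0$, the functions $f_{\tau+1}$ and $f_\tau$ agree at $\tau$. Comparing their increments gives
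\[
\psi_\tau(k):=f_{\tau+1}(k)-f_\tau(k)=\Delta_\tau(k-\tau)^+-\Delta_{\tau-\ell}(\tau-\ell-k)^+ .
\]
A function $H$ in \eqref{eq:phi} corresponds to numbers $q_0\ge\dots\ge q_{J-1}\ge0$, where $H(q)>\tau$ if and only if $q\le q_\tau$. Since $f_0(k)=\delta_0k$, the integral in \eqref{eq:phi} equals
\begin{equation}\label{eq:objective}
\delta_0\int_0^\infty g(q)\,dq+\sum_{\tau=0}^{J-1}\int_0^{q_\tau}\psi_\tau(g(q))\,dq .
\end{equation}
We have $\psi_\tau(0)\le0$, so truncating every $q_\tau$ at the largest job size does not decrease \eqref{eq:objective}. Hence the maximum is attained, and it is zero when $g\equiv0$.

All the $f_h$ with $h\le J$ have Lipschitz constant at most $\delta_J$, so $\Phi$ is a Lipschitz function of $g$ in the $L^1$ norm. An arrival leaves $g$ unchanged. Over any time interval, $g$ therefore changes in $L^1$ by at most the work done in the two systems. Thus $\Phi$ is absolutely continuous.

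\noindent{\bf Step 2: The labels.}
In Steps 2 and 3, we assume that the $n+n_o$ remaining sizes are distinct, and that $\Delta_\tau>0$ for all $\tau\ge0$. Step 4 removes these assumptions. We call the unfinished jobs of the algorithm $A$-jobs, and those of $O$ $O$-jobs. As $q$ increases, $g$ falls by one at each $A$-job and rises by one at each $O$-job.

Among the maximizers $H$, choose one with the least value of $\sum_\tau q_\tau$. Suppose that $H$ drops at some $q>0$, from $h'=H(q)$ to $h''=H(q+)<h'$. We may decrease $q_{h'-1}$ slightly, and by the choice of $H$ this strictly decreases \eqref{eq:objective}. So $\psi_{h'-1}(g(q))>0$, which forces $g(q)\ge h'$. We may also increase $q_{h''}$ slightly. So $\psi_{h''}(g(q+))\le0$, which forces $g(q+)\le h''$. Since the jumps of $g$ have size one, we conclude that
\begin{equation}\label{eq:drop}
\text{$H$ drops only at $A$-jobs, by one at a time, and $g=H$ on both sides of each drop.}
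\end{equation}
Put $h=H(0+)$. By \eqref{eq:drop}, $h\le n$. If $h<J$, we may increase $q_h=0$ slightly, which shows that $n-n_o=g(0+)\le h$. If $h=J$, this inequality is trivial.

For a job of remaining size $q$, define its \emph{level} to be $\lambda=\max\{g(q),g(q+)\}$ and its \emph{label} to be $\langle\lambda\rangle_{H(q)}$. The label is at most $h$. It is at least $\min\{\lambda,H(q)\}$, and also at least $H(q)-\ell$.

The integrand $f_{H(q)}(g(q))$ falls by $\delta_a$ at an $A$-job with label $a$, and rises by $\delta_a$ at an $O$-job with label $a$. Where $H$ does not drop, this is the definition of $f_{H(q)}$. At a drop from $h'$ to $h'-1$, the label is $h'$, and by \eqref{eq:drop} the integrand passes from $f(h')$ to $f(h'-1)$. The integrand has no other jumps, and it vanishes for large $q$. Writing $x(e)$ and $a(e)$ for the remaining size and the label of a job $e$, we obtain
\begin{equation}\label{eq:linear}
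\Phi=\sum_{A\text{-jobs }e}\delta_{a(e)}\,x(e)-\sum_{O\text{-jobs }e}\delta_{a(e)}\,x(e).
\end{equation}

Let $a_i$ be the label of the $i$th shortest $A$-job, and let $\tilde a_j$ be the label of the job that $O$ serves at speed $\tilde s_j$. At the $i$th shortest $A$-job, we have $g\ge n-n_o-i+1$ and $H\ge h-i+1\ge n-n_o-i+1$. The two lower bounds on a label now give property 2).

\noindent{\bf Step 3: The excess.}
Let $X_\tau$ be the term of $X$ with index $\tau\ge0$. Then $X_\tau\le m$, and $X_\tau=0$ for $\tau\ge h$.

\noindent{\bf Claim 1:} If $\tau<h-\ell$, then $X_\tau\le(m-(h-\tau))^+$.

Every job of size at most $q_{\tau+\ell}$ has $H>\tau+\ell$, and so has a label greater than $\tau$. By \eqref{eq:drop}, at least $h-\tau-\ell$ of these jobs are $A$-jobs. Just to the right of $q_{\tau+\ell}$ we have $g=H=\tau+\ell$, so at least $\ell$ further $A$-jobs follow. At each of the next $\ell$ of them, both $g$ and $H$ exceed $\tau$, and hence so does the label. Thus the $h-\tau$ shortest $A$-jobs all have labels greater than $\tau$. The algorithm serves $\min\{m,h-\tau\}$ of them, which proves the claim.

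\noindent{\bf Claim 2:} If $h-\ell\le\tau<h$, and the algorithm serves every $A$-job of size at most $q_\tau$, then $X_\tau=0$.

Here we match upward and downward jumps, as in \cite{VN}. Since $H-\ell\le\tau$ everywhere, a job has a label greater than $\tau$ exactly when its size is at most $q_\tau$ and its level exceeds $\tau$. These jobs are the jumps of $(g-\tau)^+$ in $(0,q_\tau]$. This function starts at a nonnegative value, and by \eqref{eq:drop} it is zero just to the right of $q_\tau$. So its downward jumps, which are $A$-jobs, are at least as numerous as its upward jumps, which are $O$-jobs. All these $A$-jobs are served, which proves the claim.

Suppose that Claim 2 applies to every $\tau$ with $(h-\ell)^+\le\tau<h$. This is always so if $n\le m$. Summing Claim 1 over $j=h-\tau$, and using $h\le n$, gives $X\le\sum_{j=\ell+1}^\mu(m-j)$.

Otherwise $n>m$, and the value $h'$ of $H$ at the $(m+1)$th shortest $A$-job exceeds $h-\ell$. For $h'\le\tau<h$, that job lies beyond $q_\tau$, so $X_\tau=0$ by Claim 2. The $m$ served $A$-jobs have labels at least $h'-\ell$, so $X_\tau=0$ for $\tau<h'-\ell$ as well. At most $\ell$ terms remain, and $X\le\ell m$. This proves property 3).

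\noindent{\bf Step 4: Ties and differentiation.}
Now consider an arbitrary time and arbitrary prices. Replace $\delta_k$ by $\delta_k+\epsilon k^+$. Perturb the remaining sizes by at most $\epsilon$, so that they become distinct and the jobs served by the algorithm remain its shortest ones. Steps 2 and 3 provide $h$ and labels in $\{-\ell,\dots,J\}$.

There are finitely many such choices, so one of them occurs along a sequence $\epsilon\to0$. The maximum of \eqref{eq:objective} is continuous in the sizes and the prices, because the $q_\tau$ may be confined to a fixed compact interval. Therefore, at every time, some choice of $h$ and labels satisfies \eqref{eq:linear} and all the inequalities of the lemma.

Between consecutive arrivals and completions, the sets of $A$-jobs and $O$-jobs are fixed. For each of the finitely many labelings, the right side of \eqref{eq:linear} is then an absolutely continuous function of time. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So, for almost every $t$, we may differentiate \eqref{eq:linear} with the labels held fixed. This gives property 1). \hfill$\square$

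\section{Proof of Lemmas~\ref{lem:B} and~\ref{lem:prices}}\label{app:prices}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Put $\rho=2K\ge2$.

\noindent{\bf Case 1: $v\ge s$.}
For $u\ge s$, convexity gives $s/u\ge P(s)/P(u)$. Substituting $t=P(u)-P(s)$, and using $P(s)\ge1$ and $P(v)-P(s)\le1/2$, we get
\begin{align*}
B(s,v)=\int_s^v(u-s)P''(u)\,du
&\le\rho\int_s^v\Bigl(1-\frac{P(s)}{P(u)}\Bigr)P'(u)\,du\\
&\le\rho\int_0^{1/2}\frac{t}{1+t}\,dt=K\Bigl(1-2\ln\frac32\Bigr)<0.19K .
\end{align*}

\noindent{\bf Case 2: $v<s$.}
Put $d=P(s)-P(v)$ and $M=vP'(v)$. Since $R'\le\rho P'$ and $R(v)\ge K$, we have $P(v)\ge1/2$. Hence $M=R(v)+P(v)\ge(\rho+1)/2$.

The derivative of $uP'(u)$ is at most $(\rho+1)P'(u)$. So the function $u(t)=P^{-1}(P(v)+t)$ satisfies
\[
\frac{d}{dt}\ln u(t)=\frac1{u(t)P'(u(t))}\ge\frac1{M+(\rho+1)t}.
\]
Integrating over $0\le t\le d$ yields
\begin{align*}
(s-v)P'(v)=M\Bigl(\frac sv-1\Bigr)
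&\ge M\Bigl[\Bigl(1+\frac{(\rho+1)d}{M}\Bigr)^{1/(\rho+1)}-1\Bigr]\\
&=\int_0^d\Bigl(1+\frac{(\rho+1)t}{M}\Bigr)^{-\rho/(\rho+1)}dt
\ge\int_0^d(1+2t)^{-2K/3}\,dt ,
\end{align*}
where the last step uses $\rho/(\rho+1)\le2K/3$. Now $B(s,v)=d-(s-v)P'(v)$, and $1-a^K\le K(1-a)$ for $a\in[0,1]$. Therefore $B(s,v)\le K\beta(d)$, where
\[
\beta(d)=\int_0^d\bigl(1-(1+2t)^{-2/3}\bigr)\,dt=d-\frac32\bigl((1+2d)^{1/3}-1\bigr).
\]
The function $\beta$ is increasing and convex, with slope at most one. Moreover,
\[
\beta(1/2)=2-\tfrac32\cdot2^{1/3}<0.19,\qquad \beta(3/2)=3-\tfrac32\cdot4^{1/3}<0.62 .
\]
Hence $\beta(d)\le\beta(1/2+x)+z\le0.19+0.43x+z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
For $b\ge1$, put $\sigma_b=P^{-1}(b)$ and $u_b=(1-12/b)^+P^{-1}(b/12)$. The sequence $u_b$ is nondecreasing, and
\begin{equation}\label{eq:ub}
u_b\le(1-12/b)^+\sigma_b,\qquad K\bigl(1+P(u_b)\bigr)\ge8b .
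\end{equation}
For $b\ge12$, the second inequality is \eqref{eq:kappa} with $y=b/12$. For $b<12$, it follows from $K\ge96$.

Define $v_*$ by $R(v_*)=1$, and let $v_b=v_*$ for $b\le1$. For $b\ge2$, let $v_b$ be the largest $v\le\max\{v_*,u_b\}$ such that $KR(v)\le KR(v_{b-1})+b$. The value $v=v_{b-1}$ satisfies both constraints, so the sequence is nondecreasing. By construction, $\phi_b\le\phi_{b-1}+b$. It remains to show that
\[
G_b:=K\sigma_bP'(v_b)-\phi_b\ge4b\qquad(b\ge1).
\]

If $v_b\ge\sigma_b$, then $v_b>u_b$, so $v_b=v_*$ and $\phi_b=0$. Hence $G_b\ge K\sigma_bP'(\sigma_b)\ge Kb$.

If $v_b<\sigma_b$, write
\[
G_b=K\bigl(1+P(v_b)\bigr)+K(\sigma_b-v_b)P'(v_b),
\]
where both terms are nonnegative. Suppose that $v_i\ge u_i$ for some integer $i\in[b/2,b]$. Then the first term is at least $8i\ge4b$, by \eqref{eq:ub}.

Otherwise, $v_i<u_i$ for every such $i$. This forces $i>12$ and, by the maximality of $v_i$, also $\phi_i=\phi_{i-1}+i$. There are at least $b/2$ such integers, and their average is at least $3b/4$, so $\phi_b\ge3b^2/8$. By \eqref{eq:ub}, the second term is then at least
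\[
\frac{12}{b}\,K\sigma_bP'(v_b)\ge\frac{12}{b}\,Kv_bP'(v_b)\ge\frac{12}{b}\,\phi_b\ge4b .\qedhere
\]
\end{proof}

\end{document}
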